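# The Θ(log D / D) Delay–Fronthaul Tradeoff of Uplink C-RANs with Oblivious Radio Units and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total fronthaul rate that an uplink cloud radio access network (C-RAN) needs to deliver bursty traffic with average delay $D$. The delay includes queueing, channel coding and fronthaul compression. The users employ Gaussian random codebooks that the radio units do not know, and fronthaul messages are prefix-free. Common randomness and instantaneous feedback to the users and radio units are free. The bit error rate is at most $D^{-\nu}$ for a fixed $\nu>1$. For light-tailed i.i.d. fading and arrivals, with rates strictly inside the capacity region, we prove that the minimum fronthaul rate exceeds its delay-unconstrained limit by $\Theta(\log D/D)$. This holds for any fixed number of cells and arbitrary cross link gains. The lower bound, $(1/4-o(1))\log D/D$, assumes no block structure, distortion measure or receiver type. The upper bound is attained by a nested feedback code and has a system-dependent constant.

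**Index Terms:** cloud radio access networks, fronthaul link, average delay, oblivious relaying, feedback

## I. Introduction

In an uplink C-RAN, the radio units (RUs) compress the signals of the user equipments (UEs) and forward them over fronthaul links to a baseband unit (BBU), which decodes them. A basic design question is how much fronthaul a given delay requirement costs.

One line of work treats this as a control problem. Wang, Lau and Peng [1] formulate it as a Markov decision process and approximate the solution for zero-forcing detection and weak cross links. Their model assumes that the rate-distortion and capacity formulas are attained within every slot. In models of this type, drift-plus-penalty control has excess cost $O(1/D)$ at average delay $D$ [2]. For power control with strictly convex costs, the optimal excess is $1/D^2$ up to logarithmic factors [3], [4]. The time needed to approach the per-slot formulas is not counted.

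A second line of work studies the coding but has no queues. The capacity of C-RANs with *oblivious* RUs, which do not know the codebooks, is studied in [5]–[7]. For one oblivious relay and block length $n$, Liu, Advary and Li [8] give codes without feedback whose second-order terms have orders $1/\sqrt n$ and $\sqrt{\log n/n}$. Redundancies of order $\log n/n$ are known for block codes that meet a prescribed distortion [9], [10] or simulate a prescribed channel [11]. To our knowledge, the order of the tradeoff between fronthaul rate and the delay of the data bits has not been determined, even for one cell.

There are two technical challenges.

- **No blocks and no distortion measure.** The RUs may use unlimited memory and respond to one another. The BBU need not reconstruct their signals, and only the mean delay is bounded. Block source coding converses therefore do not apply.
- **Costly feedback rounds and coupled users.** Symbol-by-symbol feedback removes the $1/\sqrt n$ loss of channel coding [12]. In a C-RAN, however, each feedback round requires the RUs to complete a compression step, which has an overhead. Also, what a UE should resend depends on other UEs' messages, which are still undecoded.

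In this paper, we show that with Gaussian codebooks, oblivious RUs and free feedback, the excess fronthaul rate is $\Theta(\log D/D)$. The precise assumptions are in Section II and the result is Theorem 1. In particular, once coding is counted, neither the $1/D^2$ law nor the $O(1/D)$ guarantee can hold for this architecture.

For the lower bound, we show that average delay $D$ forces the RUs to commit to a large amount of new information about once every $2D$ slots. Each commitment wastes about $\frac12\log D$ bits. We derive this from the Gaussian case of Talagrand's convolution conjecture, proved by Eldan and Lee [13] and Lehec [14]. For the upper bound, we combine the iterative feedback coding of Ahlswede [15] and Ooi and Wornell [16] with channel simulation [17], which was used for oblivious relaying in [8]. The new step is to nest the users' iterations so that their total overhead is logarithmic.

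Section II gives the model, and Section III states the problem and the theorem. Sections IV and V establish the two bounds, and Section VI concludes. The proofs of the lemmas are in the appendices.

## II. System Model

There are $K$ cells, each with one single-antenna UE and one single-antenna RU. A slot is one channel use. Logarithms are to base 2. We write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $\gamma$ for the standard complex Gaussian measure or density.

### A. Wireless Access Link Model

In slot $t$, UE $k$ sends $\sqrt{P_k(t)}\,x_k(t)$ with $P_k(t)\le P$. The RUs receive
$$
\mathbf y(t)=\mathbf G(t)\mathbf x(t)+\mathbf z(t),\qquad \mathbf G(t)=\mathbf H(t)\,\mathrm{diag}\big(\sqrt{P_k(t)}\big),
$$
where the $\mathbf z(t)$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I)$.

**Assumption 1 (Fading).** The matrices $\mathbf H(t)$ are i.i.d., and $\mathbb E e^{s\|\mathbf H\|^2}<\infty$ for some $s>0$.

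This includes fixed channels and Rayleigh fading with arbitrary path gains. For a nonempty set $\mathcal S$ of UEs, let $\mathbf H_{\mathcal S}$ contain the corresponding columns. For $\mathbf a\in[0,1]^K$, define
$$
f_{\mathcal S}(\mathbf H,\mathbf a)=\log\det\big(\mathbf I+P\,\mathbf H_{\mathcal S}^\dagger\,\mathrm{diag}(\mathbf a)\,\mathbf H_{\mathcal S}\big).
$$

### B. Source and Codebook Model

**Assumption 2 (Bursty Sources).** At the start of slot $t$, UE $k$ receives $A_k(t)$ independent fair bits. The arrival vectors are i.i.d. over slots, with $\mathbb EA_k=\lambda_k>0$ and $\mathbb Ee^{sA_k}<\infty$ for some $s>0$. For every $\mathcal S$,
$$
\lambda_{\mathcal S}\triangleq\sum_{k\in\mathcal S}\lambda_k<\mathbb Ef_{\mathcal S}(\mathbf H,\mathbf 1).
$$

Put $\lambda=\sum_k\lambda_k$. The *public state* $\Theta$ consists of three independent parts: the channel matrices, the arrival counts, and unlimited common randomness. All terminals know it. The lower bound allows noncausal knowledge of $\Theta$, whereas our policy uses it causally.

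**Assumption 3 (Gaussian Codebooks).** The codebook $\mathcal B=\{c_k(t,j):k\le K,\ t,j\ge1\}$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is unknown to the RUs. The codebook, the data bits, the noise and $\Theta$ are independent. The powers $P_k(t)$ are functions of $\Theta$. UE $k$ sends $x_k(t)=c_k(t,J_k(t))$. The index $J_k(t)$ is any function of $\Theta$, the bits that UE $k$ has received so far, and all fronthaul messages and codebook entries of earlier slots.

Block codes, tree codes and retransmission protocols with fresh Gaussian codewords are special cases.

### C. Fronthaul Link Model

**Assumption 4 (Oblivious RUs).** At the end of slot $t$, RUs $1,\dots,K$ send one binary string each, in turn. The string of RU $k$ is a function of $\Theta$, of $y_k(1),\dots,y_k(t)$, and of all earlier strings of all RUs. It belongs to a prefix-free set determined by $\Theta$ and the earlier strings.

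Thus the BBU may feed back everything it receives, at no cost. The prefix-free set may consist of the empty string alone, so scheduled silence is free, but silence cannot carry information. We write $M(t)$ for the strings of slot $t$, and $M_s^t=(M(s),\dots,M(t))$, $M^t=M_1^t$.

### D. Cloud Baseband Processing and Queue Dynamics

At the end of slot $t$, the BBU uses $(\Theta,\mathcal B,M^t)$ to select some of the bits that have arrived and *delivers* a final estimate of each. Let $Q_k(t)$ be the number of bits of UE $k$ that have arrived but have not been delivered by the end of slot $t$.

## III. The Delay–Fronthaul Tradeoff

### A. Problem Formulation

**Definition 1 (Policy).** A policy is a choice of all the functions in Section II. Its average delays, total fronthaul rate and bit error rates are
$$
\overline D_k=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\mathbb EQ_k(t)}{\lambda_k},\qquad
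\overline C=\limsup_{T\to\infty}\frac{\mathbb E[\text{length of }M^T]}{T},
$$
$$
\overline\epsilon_k=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of wrong bits of UE }k\text{ delivered by slot }T]}{\lambda_kT}.
$$

**Problem 1 (Delay–Fronthaul Tradeoff).** Fix $\nu>1$. Find
$$
C(D)=\inf\{\overline C:\ \overline D_k\le D\text{ and }\overline\epsilon_k\le D^{-\nu}\text{ for all }k\}.
$$

### B. Optimality Conditions without a Delay Constraint

Define
$$
C^*=\lambda+\min_{\mathbf a(\cdot)}\Big\{\mathbb E\sum_k\log\frac1{1-a_k(\mathbf H)}:\ \mathbb Ef_{\mathcal S}(\mathbf H,\mathbf a(\mathbf H))\ge\lambda_{\mathcal S}\ \ \forall\mathcal S\Big\},\tag{1}
$$
where $\mathbf a(\cdot)$ takes values in $[0,1)^K$. This is the sum-fronthaul, fading version of the rate region in [6], [7].

**Lemma 1 (Optimality Conditions).** There are a minimizer $\mathbf a^*$ of (1) and multipliers $\mu_{\mathcal S}\ge0$ with the following properties. Put $F=\sum\mu_{\mathcal S}f_{\mathcal S}$, $\beta=\sum\mu_{\mathcal S}$ and $\Delta_k(\mathbf H)=1-a_k^*(\mathbf H)$. Then $\Delta_k\ge1/(1+\beta)$, $\ \mathbb EF(\mathbf H,\mathbf a^*)=\sum\mu_{\mathcal S}\lambda_{\mathcal S}$, and
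$$
F(\mathbf H,\mathbf a)\le F(\mathbf H,\mathbf a^*)+\log e\sum_k\frac{a_k-a_k^*}{\Delta_k}\qquad\forall\,\mathbf a\in[0,1]^K.\tag{2}
$$

*Proof:* See Appendix A. ∎

### C. Main Result

**Theorem 1 (Order of the Tradeoff).** Under Assumptions 1–4, for every $\nu>1$,
$$
\frac14\le\liminf_{D\to\infty}\frac{C(D)-C^*}{\log D/D}\le\limsup_{D\to\infty}\frac{C(D)-C^*}{\log D/D}<\infty .
$$

**Remark 1 (Scope).** A policy may ignore the feedback. The lower bound therefore also covers fixed-rate links, Wyner–Ziv compression and zero-forcing detection. It uses only the marginal law of $\mathbf H(t)$, so it also holds for block fading. The upper bound uses feedback to both the UEs and the RUs. Its constant depends on $K$, $P$, $\nu$ and the channel and arrival laws.

## IV. Lower Bound on the Fronthaul Rate

Fix a large $D$ and a feasible policy with $\overline C<\infty$. The delay constraint gives $\sum_k\mathbb EQ_k(T)\le2\lambda D$ for infinitely many $T$. Hence there are arbitrarily large horizons $T\ge D^2$ for which

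- **(T1)** $\sum_{t\le T}\sum_k\mathbb EQ_k(t)\le\lambda T(D+1)$;
- **(T2)** for each $k$, the expected number of bits of UE $k$ that are wrong or undelivered at time $T$ is at most $2\lambda_kTD^{-\nu}$.

Fix such a $T$. Let $X,Y,Z,M$ collect the inputs, outputs, noise and fronthaul strings of slots $1,\dots,T$. All $O(\cdot)$ and $o(\cdot)$ terms in this section refer to $D\to\infty$ and are uniform in the policy and in $T$.

### A. Excess Fronthaul as a Relative Entropy

Let $\hat z_k(t)=\mathbb E[z_k(t)\mid\Theta,X,M]$. Define
$$
q=\bigotimes_{k,t}\mathcal{CN}\big(\hat z_k(t),\Delta_k(\mathbf H(t))\big),\qquad
\mathcal R=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid\Theta,X,M)\,\big\|\,q\big).
$$

**Lemma 2 (Excess Fronthaul).** $\ \mathsf H(M\mid\Theta)\ge TC^*+\mathcal R-O(TD^{-\nu}\log D)$.

*Proof:* See Appendix B. ∎

An efficient policy must therefore leave a nearly Gaussian posterior on the noise. But the strings sent so far confine the noise to a cell with a sharp boundary. The next lemma measures this conflict.

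**Lemma 3 (Cost of a Cell).** Let $\mathcal A\subset\mathbb C^d$ satisfy $0<\gamma(\mathcal A)\le2^{-\chi}$ with $\chi\ge2$, and let $\gamma_{\mathcal A}=\gamma(\cdot\mid\mathcal A)$. Let $\bar q$ be any mixture of circular complex Gaussians with a common diagonal covariance whose entries lie in $[1/(1+\beta),1]$. Then
$$
\mathrm{KL}(\gamma_{\mathcal A}\|\bar q)\ge\tfrac12\log\chi-c_\beta,
$$
where $c_\beta$ depends only on $\beta$.

*Proof:* See Appendix C. ∎

### B. Partition of Time into Windows

Put $\ell=D/\log D$ and $\kappa=\log^2D$. Call slot $t$ *bad* if $P\|\mathbf H(t)\|^2>\kappa$. We define random times $0=t_0<\dots<t_N=T$ as follows. Suppose that $t_j=s<T$.

- If slot $s+1$ is bad, set $t_{j+1}=s+1$.
- Otherwise, let $\bar s$ be the largest integer $t\le\min(T,s+D^2)$ such that $(s,t]$ has no bad slot. Let $t_{j+1}$ be the first $t\in(s,\bar s]$ at which the realized value of $M_{s+1}^t$ has probability at most $2^{-\ell}$ given $(\Theta,Y^s)$. The window $(s,t_{j+1}]$ is then called *full*. If there is no such $t$, set $t_{j+1}=\bar s$.

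Because we condition on $Y^s$, fronthaul bits that describe only older samples do not help to fill a window.

**Lemma 4 (Number of Windows).** $\ \mathbb EN\ge(1-o(1))\,T/(2D)$.

*Proof:* See Appendix D. ∎

**Lemma 5 (Cost of the Windows).** $\ \mathcal R\ge(\tfrac12-o(1))\log D\cdot\big(\mathbb EN-O(T/D^2)\big)$.

*Proof:* See Appendix E. ∎

By Kraft's inequality, the expected length of $M$ is at least $\mathsf H(M\mid\Theta)$. Combining Lemmas 2, 4 and 5 and letting $T\to\infty$ gives
$$
\overline C\ge C^*+\Big(\frac14-o(1)\Big)\frac{\log D}D-O(D^{-\nu}\log D).
$$
Since $\nu>1$, this is the lower bound in Theorem 1.

## V. An Order-Optimal Policy

The policy works in frames of length $n+O(\log n)$ and loses $O(\log n)$ bits per frame. In this section, $O(\cdot)$ refers to $n\to\infty$ for a fixed system.

### A. Operating Points

For constant powers and a function $\mathbf a(\mathbf H)$, consider the test channel
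$$
u_k=\sqrt{a_k}\,y_k+\sqrt{1-a_k}\,v_k,
$$
where the $v_k$ are independent $\mathcal{CN}(0,1)$ variables. Let $\rho(\mathcal S)=\mathsf I(\mathbf x_{\mathcal S};\mathbf u\mid\mathbf x_{\mathcal S^c},\mathbf H)$. For an ordering $\pi$ of the UEs, let $R_k^\pi$ be the mutual information between $x_k$ and $\mathbf u$ given $\mathbf H$ and the inputs that precede $k$.

**Lemma 6 (Main and Closing Modes).**

1. With $\mathbf a=\mathbf a^*$ and suitable constant powers, $\mathsf I(\mathbf y;\mathbf u\mid\mathbf H)=C^*$ and all $R_k^\pi$ are positive. There is a probability vector $(\zeta_\pi)$ with $\sum_\pi\zeta_\pi R_k^\pi=\lambda_k$ for all $k$. We call this the *main mode*.
2. With full power and a suitable constant $\mathbf a\in[0,1)^K$, there is $\sigma>0$ with $\rho(\mathcal S)>\lambda_{\mathcal S}+\sigma|\mathcal S|$ for all $\mathcal S$. We call this the *closing mode*.
3. In either mode, at the end of a fixed interval $I$ of slots, the RUs can make $(\mathbf u(t))_{t\in I}$ known to all terminals, with exactly the test channel law. The expected number of fronthaul bits is at most $|I|\,\mathsf I(\mathbf y;\mathbf u\mid\mathbf H)+O(1+\log|I|)$.

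*Proof:* See Appendix F. ∎

A frame consists of one main-mode *subframe* of length $\lceil\zeta_\pi n\rceil$ for each $\pi$ with $\zeta_\pi>0$, followed by a *closing phase* of $n_c=\lceil c_0\log n\rceil$ slots. During the frame, each UE reads bits from a *stream*, which is its backlog at the start of the frame followed by zeros. We describe one subframe, relabel the UEs so that $\pi=(1,\dots,K)$, and write $R_k=R_k^\pi$.

### B. Nested Partition of a Subframe

For a constant $B\ge1$, define
$$
L_0=1,\qquad L_{j+1}=\max\big\{2L_j,\ \lfloor L_j^2/(B\log n)\rfloor\big\}.
$$
To split an interval of length $L\le n$, take the largest $r\ge0$ with $L_0+\dots+L_{r-1}<L$. Cut the interval into consecutive pieces of lengths
$$
L-(L_0+\dots+L_{r-1}),\quad L_{r-1},\ \dots,\ L_0 .
$$
These pieces form a *chain*. Write $I^+$ for the successor of $I$ in its chain, with $|I^+|=0$ for the last piece. The last piece has length 1, and every other piece satisfies
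$$
|I|\le\max\{2|I^+|,\ |I^+|^2/(B\log n)\}.\tag{3}
$$

Split the subframe into *level-$K$* pieces, each of these into level-$(K-1)$ pieces, and so on down to level 1. The RUs apply Lemma 6(3) to every level-1 piece.

**Lemma 7 (Size of the Partition).** A subframe has $O((\log\log n)^K)$ pieces. The sum of $1+\log|I|$ over its level-1 pieces is $O(\log n)$.

*Proof:* See Appendix G. ∎

### C. Feedback Coding Algorithm

In each level-$k$ piece $I$, UE $k$ sends one message $w_I$ of
$$
b_I=\lceil R_k|I|+g_I\rceil\ \text{ bits},\qquad g_I=R_k|I^+|/2,
$$
by using $w_I$ as its codebook index throughout $I$. This rate is at least the mutual information, and the BBU does not yet decode. At the end of $I$, the UE computes a short *description* of $w_I$ with a prefix code that the BBU also knows.

The next message $w_{I^+}$ consists of this description followed by unread stream bits. Any part of the description that does not fit is set aside as the *overflow* $o_I$. The first message of a chain contains only stream bits, and the last description is entirely overflow.

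The overflows of a chain determine all its messages and the stream bits read. Indeed, the last overflow gives the last message. Going backwards, the description of $w_I$ is the unique codeword that is a prefix of the concatenation $w_{I^+}o_I$.

A *record* lists the overflows of a fixed set of pieces in a fixed order, writing each $o$ as $1^{|o|}0\,o$. The possible records of that set are prefix-free.

The prefix codes are defined by induction on $k$. A level-$k$ piece $I$ contains complete chains of all UEs $j<k$. Hence any candidate record $\omega$ for these chains, if backward recovery succeeds on it, determines candidate inputs $\mathbf x^\omega_{<k}(t)$ for $t\in I$. For $k=1$ there is only the empty record. Summing over these candidates, set
$$
\Lambda_I(w)=\sum_\omega2^{-|\omega|}\prod_{t\in I}
\frac{p\big(\mathbf u(t)\mid\mathbf H(t),\mathbf x_{<k}^\omega(t),x_k=c_k(t,w)\big)}{p\big(\mathbf u(t)\mid\mathbf H(t),\mathbf x_{<k}^\omega(t)\big)},\tag{4}
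$$
where $p$ denotes the densities of the main mode. The description of $w$ is its codeword in a Shannon code, of length $\lceil\log(\sum_{w'}\Lambda_I(w')/\Lambda_I(w))\rceil$.

The mixture in (4) lets UE $k$ benefit from the earlier UEs' messages before anyone has decoded them. Only one reliable transmission per frame is then needed.

> **Algorithm 1: One Frame**
>
> 1. Run the subframes as described above.
> 2. In the closing phase, UE $k$ sends one message of $\lfloor(\lambda_k+\sigma)n_c\rfloor$ bits. It consists of the record of all its overflows in the frame, truncated if necessary, followed by unread stream bits. The RUs apply Lemma 6(3) in the closing mode.
> 3. The BBU decodes the closing messages. Backward recovery gives it $S_k$ stream bits of UE $k$, with $S_k=0$ if recovery fails. It delivers those that belong to the backlog.
> 4. UE $k$ repeats the BBU's computation and removes the delivered bits from its backlog.

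Let $\imath_k(t)$ be the logarithm of the likelihood ratio for slot $t$ in (4), evaluated at the true inputs. Its mean is $R_k$.

**Lemma 8 (Loss in a Subframe).** For every $\alpha>0$ there are constants $B$ and $c_1$ such that, for large $n$, the following holds with probability at least $1-n^{-\alpha}$ given the past. The record of each UE $k$ in the subframe has length at most $c_1\log n$, and the UE reads at least $\sum_t\imath_k(t)-c_1\log n$ stream bits.

*Proof:* See Appendix H. ∎

**Lemma 9 (Performance of Algorithm 1).** For suitable $B$ and $c_0$ and all large $n$,
$$
\overline C\le C^*+O(\log n/n),\qquad\overline D_k\le(4+1/\lambda_k)\,n,\qquad\overline\epsilon_k=O(n^{-\nu-1}).
$$

*Proof:* See Appendix I. ∎

Taking $n=\lfloor D/(4+1/\min_k\lambda_k)\rfloor$ gives the upper bound and completes the proof of Theorem 1.

## VI. Conclusions

With Gaussian codebooks, oblivious RUs and free feedback, an average delay $D$ costs $\Theta(\log D/D)$ extra fronthaul bits per channel use, whatever the cross link gains. This is of larger order than the excess in models that count queueing alone, and no scheduling rule or receiver removes it. We have not determined the exact constant or the order without feedback. The policy of Section V is a random coding construction and is not computationally efficient.

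## Appendix A: Proof of Lemma 1

Fix $\boldsymbol\mu\ge0$ and $\mathbf H$. The function $-\sum_k\log(1-a_k)-F(\mathbf H,\mathbf a)$ is strictly convex on $[0,1)^K$ and diverges as any $a_k\to1$. Its unique minimizer $\mathbf a^{\boldsymbol\mu}$ satisfies $\partial_kF\le\log e/(1-a_k)$, with equality if $a_k>0$. With the concavity of $F$, this gives (2).

Let $\mathbf h$ be row $k$ of $\mathbf H_{\mathcal S}$. For $a_k>0$,
$$
\partial_kf_{\mathcal S}\le\log e\cdot P\,\mathbf h(\mathbf I+Pa_k\mathbf h^\dagger\mathbf h)^{-1}\mathbf h^\dagger\le\log e/a_k .
$$
So the minimizer has $a_k/(1-a_k)\le\beta$, that is, $1-a_k\ge1/(1+\beta)$.

Since the minimizer is unique, the concave dual function of (1) is differentiable, with partial derivatives $\lambda_{\mathcal S}-\mathbb Ef_{\mathcal S}(\mathbf H,\mathbf a^{\boldsymbol\mu})$. By Assumption 2, a constant $\mathbf a$ close to $\mathbf 1$ is strictly feasible, so the dual function attains its maximum. At a maximizer, $\mathbf a^*=\mathbf a^{\boldsymbol\mu}$ is feasible and satisfies complementary slackness. It is therefore optimal, and $\mathbb EF(\mathbf H,\mathbf a^*)=\sum\mu_{\mathcal S}\lambda_{\mathcal S}$. ∎

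## Appendix B: Proof of Lemma 2

All information quantities are conditioned on $\Theta$. We use two facts.

First, $X$ and $Z$ are independent standard Gaussian arrays given $\Theta$. Indeed, the indices $J_k(t)$ and the earlier inputs are functions of $\Theta$, the data, the noise and the codebook entries of earlier slots. The entries of slot $t$ are independent of all these.

Second, given $\Theta$, each event $\{M=m\}$ is a product of $K$ sets, one for the observations of each RU. So the noise sequences of different RUs are independent given $(\Theta,X,M)$.

Put $\mathsf I_{\mathcal S}=\mathsf I(X_{\mathcal S};M\mid X_{\mathcal S^c})$.

*1. Lower bound on $\mathsf I_{\mathcal S}$.* Let $W_k$ be the bits that arrive at UE $k$ by slot $T$. The inputs $X^t_{\mathcal S^c}$ are determined by $(\mathcal B,W_{\mathcal S^c},M^{t-1})$, and later inputs are independent of $(X^t,Z^t)$. Hence
$$
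\mathsf H(M\mid\mathcal B,W_{\mathcal S^c})\le\sum_t\mathsf H(M(t)\mid M^{t-1},X_{\mathcal S^c}^t)=\mathsf H(M\mid X_{\mathcal S^c}).
$$
Let $\phi(m\mid x)$ be the probability, over the noise, that a fixed input $x$ produces $m$. Given $(\mathcal B,W)$, each $m$ determines an input $x(m)$ and has probability $\phi(m\mid x(m))$. Since $x(M)=X$, we get $\mathsf H(M\mid\mathcal B,W)=\mathsf H(M\mid X)$.

Subtract these two relations. Then apply Fano's inequality to each bit, using (T2) and the concavity of the binary entropy $h_b$:
$$
\mathsf I_{\mathcal S}\ge\mathsf I(W_{\mathcal S};M\mid\mathcal B,W_{\mathcal S^c})\ge T\lambda_{\mathcal S}\big(1-h_b(2D^{-\nu})\big).\tag{5}
$$

*2. Upper bound on $\mathsf I_{\mathcal S}$.* We use the Fisher information method of [18], as in [6], [7]. Let $V_t$ consist of $M$ and all entries of $X$ other than $\mathbf x_{\mathcal S}(t)$. The inputs are independent, so $\mathsf I_{\mathcal S}\le\sum_t\mathsf I(\mathbf x_{\mathcal S}(t);V_t)$.

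Fix $\Theta$. The density of $\mathbf x_{\mathcal S}(t)$ given $V_t$ is proportional to $\gamma(x)\phi(M\mid x)$. Differentiating the Gaussian integral that defines $\phi$ shows that its score $\partial_{\bar x}\ln(\cdot)$ is
$$
\mathbf s=-\mathbf x_{\mathcal S}(t)+\mathbf G_{\mathcal S}(t)^\dagger\hat{\mathbf z}(t).
$$
We have $\mathbb E[\mathbf x\hat{\mathbf z}^\dagger]=\mathbb E[\mathbf x\mathbf z^\dagger]=0$. By the second fact, $\mathbb E[\hat z_k\overline{\hat z_j}]=\mathbb E[z_k\overline{z_j}]=0$ for $k\ne j$. With $a_k(t)=\mathbb E[|\hat z_k(t)|^2\mid\Theta]\in[0,1]$, the Fisher matrix is therefore
$$
\mathbf J=\mathbb E[\mathbf s\mathbf s^\dagger]=\mathbf I+\mathbf G_{\mathcal S}^\dagger\,\mathrm{diag}(\mathbf a(t))\,\mathbf G_{\mathcal S}.
$$
By the entropy–Fisher inequality [19] and Jensen's inequality, the differential entropy of $\mathbf x_{\mathcal S}(t)$ given $V_t$ is at least $\log\det(\pi e\mathbf J^{-1})$. Since $P_k(t)\le P$, we have $\log\det\mathbf J\le f_{\mathcal S}(\mathbf H(t),\mathbf a(t))$. Thus
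$$
\mathsf I_{\mathcal S}\le\mathbb E\sum_tf_{\mathcal S}(\mathbf H(t),\mathbf a(t)).\tag{6}
$$

*3. Combination.* Since $\mathbb E[|z_k(t)-\hat z_k(t)|^2\mid\Theta]=1-a_k(t)$,
$$
\mathsf H(M\mid X)=\mathsf I(Z;M\mid X)=\mathcal R+\mathbb E\log\frac{q(Z)}{\gamma(Z)}
=\mathcal R+\mathbb E\sum_{k,t}\Big[\log\frac1{\Delta_k}+\log e\,\frac{a_k(t)-a_k^*}{\Delta_k}\Big],
$$
where $a_k^*$ and $\Delta_k$ are evaluated at $\mathbf H(t)$. Lemma 1 and (6) give
$$
\mathsf H(M\mid X)\ge\mathcal R+T(C^*-\lambda)+\sum_{\mathcal S}\mu_{\mathcal S}(\mathsf I_{\mathcal S}-T\lambda_{\mathcal S}).
$$
Finally, $\mathsf H(M)=\mathsf I_{\{1,\dots,K\}}+\mathsf H(M\mid X)$, and (5) completes the proof. ∎

## Appendix C: Proof of Lemma 3

We use the following theorem of Lehec [14], which sharpens [13]. Let $g>0$ be a smooth function on $\mathbb R^{d'}$ with mean 1 under the standard Gaussian measure, and suppose that $\nabla^2\ln g\succeq-\beta\mathbf I$. Then, for all $r>1$, the Gaussian measure of $\{g>r\}$ is at most $c/(r\sqrt{\ln r})$, where $c$ depends only on $\beta$.

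Take $g=\bar q/\gamma$, and let $\Delta_i$ be the common variances. Then $g$ is the product of $\exp(-\sum_i(1/\Delta_i-1)|z_i|^2)$ and the Laplace transform of a positive measure, which is log-convex. In the standard real coordinates $\sqrt2(\mathrm{Re}\,z,\mathrm{Im}\,z)$, this gives $\nabla^2\ln g\succeq-\beta\mathbf I$.

Write $\gamma(\mathcal A)=2^{-h}$ with $h\ge\chi$. For $r\ge2^{h/2}$, the theorem yields
$$
\gamma_{\mathcal A}(g>r)\le r_0/r,\qquad r_0=c'2^h/\sqrt h,
$$
where $c'\ge1$ depends only on $\beta$. Since $r_0\ge2^{h/2}$, integrating this tail gives $\int\log g\,d\gamma_{\mathcal A}\le\log r_0+\log e$. Hence
$$
\mathrm{KL}(\gamma_{\mathcal A}\|\bar q)=h-\int\log g\,d\gamma_{\mathcal A}\ge\tfrac12\log h-\log(c'e).\qquad∎
$$

## Appendix D: Proof of Lemma 4

Call a bit *early* if it arrives in a window $(s,t]$ and is delivered before slot $t$.

*1. Few bits are early.* Condition on $\Theta$, $\mathcal B$, $Z^s$ and the bits that arrived by slot $s$. These determine $Y^s$ and whether a window starts after slot $s$. Suppose that one does. The later bits are still independent and fair.

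Consider the pairs $(t',m)$ with $0\le t'-s\le D^2-1$ and $\Pr(M_{s+1}^{t'}=m\mid\Theta,Y^s)>2^{-\ell}$. There are at most $D^22^\ell$ of them. If the window ends at $t$, the realized pair $(t-1,M_{s+1}^{t-1})$ is among them.

Each fixed pair determines which bits arriving after slot $s$ are delivered by slot $t'$, and their estimates. Let $n_d$ be the number of these bits and $n_e$ the number of wrong estimates. Then
$$
\mathbb E\,2^{(n_d-4n_e)/2}=\Big(\frac{2^{1/2}+2^{-3/2}}2\Big)^{n_d}\le1.
$$
Summing over the pairs and using Jensen's inequality, the realized pair satisfies $\mathbb E[n_d-4n_e]\le2\log(D^22^\ell)\le4\ell$. Summing over $s$ and using (T2), the number $N_e$ of early bits satisfies
$$
\mathbb EN_e\le4\ell\,\mathbb EN+8\lambda TD^{-\nu}.\tag{7}
$$

*2. The other bits wait.* A bit that is not early and arrives $i$ slots before the last slot of its window is counted in the queue at least $i$ times. Note that $i\ge2D-(2D-i)^+$. Let $A(t)=\sum_kA_k(t)$, with $A(t)=0$ for $t\le0$, and put $\Phi(t)=\sum_{i\ge0}A(t-i)(2D-i)^+$. Then
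$$
\sum_{t\le T}\sum_kQ_k(t)\ge2D\Big(\sum_{t\le T}A(t)-N_e\Big)-\sum_{j=1}^N\Phi(t_j).\tag{8}
$$
For each fixed $t$, we have $\mathbb E\Phi(t)\le2\lambda(D^2+D)$, and the fourth central moment of $\Phi(t)$ is $O(D^6)$. Hence $\mathbb E(\Phi(t)-\mathbb E\Phi(t)-D^{7/4})^+=O(D^{3/4})$. Summing this excess over all $t\le T$ gives
$$
\mathbb E\sum_j\Phi(t_j)\le\big(2\lambda D^2+O(D^{7/4})\big)\mathbb EN+O(TD^{3/4}).
$$
Take expectations in (8) and use (T1), (7) and $\ell=o(D)$. The result is
$$
(1+o(1))\,2\lambda D^2\,\mathbb EN\ge(1-o(1))\,\lambda TD.\qquad∎
$$

## Appendix E: Proof of Lemma 5

Put $\chi=\ell/(2+4\kappa)$, so that $\log\chi=(1-o(1))\log D$. For a window $(s,t]$, let $M'=(t,M_{s+1}^t)$. Given $\mathcal F_s=\sigma(\Theta,X,Z^s)$, let $\mathcal A$ be the set of values of $Z_{s+1}^t$ that produce the realized $M'$. The law of $Z_{s+1}^t$ given $(\mathcal F_s,M')$ is $\gamma_{\mathcal A}$.

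*1. Most windows have $\gamma(\mathcal A)\le2^{-\chi}$.* A window that is not full is a bad slot, precedes a bad slot, has length $\lfloor D^2\rfloor$, or ends at $T$. By Assumption 1, a slot is bad with probability $O(D^{-2})$. So the expected number of such windows is $O(T/D^2)$.

Now fix $(\Theta,X^s,Z^s)$ such that a window starts at a slot $s+1$ that is not bad. On $(s,\bar s]$, the inputs and outputs are jointly Gaussian, with squared canonical correlations at most $\varrho=\kappa/(1+\kappa)$. Nelson's hypercontractive inequality [20] states that $\|\mathbb E[g\mid X]\|_2\le\|g\|_{1+\varrho}$ for every function $g$ of these outputs.

Let $\psi(m')=\Pr(M'=m'\mid\Theta,Y^s)$ and $\varphi(m')=\Pr(M'=m'\mid\mathcal F_s)$, so that $\gamma(\mathcal A)=\varphi(M')$. Taking $g=\mathbf 1\{M'=m'\}$ gives
$$
\mathbb E\varphi(m')^2\le\psi(m')^{1+1/(1+2\kappa)}.
$$
Full windows have $\psi(M')\le2^{-\ell}$. Therefore
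$$
\Pr\big(\text{full},\ \gamma(\mathcal A)>2^{-\chi}\big)\le2^\chi\sum_{m':\,\psi(m')\le2^{-\ell}}\mathbb E\varphi(m')^2\le2^{\chi-\ell/(1+2\kappa)}=2^{-\chi}.
$$
Since $2^{-\chi}=O(D^{-2})$, the expected number of windows with $\gamma(\mathcal A)\le2^{-\chi}$ is at least $\mathbb EN-O(T/D^2)$.

*2. Each such window contributes to $\mathcal R$.* Let $\mathcal G_s=\sigma(\Theta,X,M,Z^s)$. The event that $(s,t]$ is a window belongs to $\mathcal G_s$, because $Y^s$ and $M$ determine the end of the window. Also, $q$ is a $\mathcal G_0$-measurable product measure. Apply the chain rule for relative entropy slot by slot and group the terms by windows:
$$
\mathcal R=\sum_{s<t}\mathbb E\Big[\mathbf 1\{(s,t]\text{ is a window}\}\ \mathrm{KL}\big(\mathrm{Law}(Z_{s+1}^t\mid\mathcal G_s)\,\big\|\,q_{s+1}^t\big)\Big].
$$
Condition each term on $(\mathcal F_s,M')$. By the joint convexity of relative entropy, the conditional mean of the divergence is at least $\mathrm{KL}(\gamma_{\mathcal A}\|\bar q)$, where $\bar q=\mathbb E[q_{s+1}^t\mid\mathcal F_s,M']$.

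The covariance of $q_{s+1}^t$ is fixed by $\Theta$, so Lemma 3 applies to $\bar q$. Every window contributes a nonnegative amount, and those with $\gamma(\mathcal A)\le2^{-\chi}$ contribute at least $\frac12\log\chi-c_\beta$. ∎

## Appendix F: Proof of Lemma 6

The test channel has the form $\mathbf u=\mathrm{diag}(\sqrt{a_k})\mathbf G\mathbf x+\mathcal{CN}(\mathbf 0,\mathbf I)$. At full power, $\rho(\mathcal S)=\mathbb Ef_{\mathcal S}(\mathbf H,\mathbf a)$. Part 2 follows from Assumption 2 by taking $\mathbf a$ close to $\mathbf 1$.

For part 1, choose powers of minimum sum in the nonempty compact set on which $\rho(\mathcal S)\ge\lambda_{\mathcal S}$ for all $\mathcal S$. Every power is positive, and $P_k$ affects only the sets that contain $k$. By minimality, each $k$ lies in a tight set. The function $\rho$ is submodular, so a union of tight sets is tight. Thus $\rho(\{1,\dots,K\})=\lambda$, and
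$$
\mathsf I(\mathbf y;\mathbf u\mid\mathbf H)=\mathsf I(\mathbf x;\mathbf u\mid\mathbf H)+\mathsf I(\mathbf y;\mathbf u\mid\mathbf x,\mathbf H)=\lambda+\mathbb E\sum_k\log\frac1{1-a_k^*}=C^*.
$$
The vector $(\lambda_k)$ lies in the base polytope of $\rho$, whose vertices are the vectors $R^\pi$. If $R_k^\pi=0$, then $x_k$ is independent of $\mathbf u$ given $\mathbf H$. Column $k$ of $\mathrm{diag}(\sqrt{a_j})\mathbf G$ then vanishes almost surely, which contradicts $\rho(\{k\})\ge\lambda_k>0$.

For part 3, we use the conditional strong functional representation lemma [17]. With common randomness, a channel can be simulated exactly by a prefix-free message of mean length at most $\mathsf I+\log(\mathsf I+1)+5$. Here $\mathsf I$ is the mutual information between its input and output given the shared side information.

RU $k$ applies this on $I$ with fresh common randomness. Its side information consists of the channel matrices and $u_1,\dots,u_{k-1}$ on $I$. The inputs are i.i.d. Gaussian, as shown in Appendix B. The $K$ mutual informations therefore sum to $|I|\,\mathsf I(\mathbf y;\mathbf u\mid\mathbf H)$. ∎

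## Appendix G: Proof of Lemma 7

Let $\tau=2B\log n$. Then $L_{j+1}\ge\max\{2L_j,L_j^2/\tau\}$. So $O(\log\log n)$ terms are below $\tau^2$, and from there on $L_{j+1}\ge L_j^{3/2}$. The terms in $[\tau^2,L]$ thus number $O(\log\log n)$, and their logarithms sum to at most $3\log L$.

A chain of total length $L$ therefore has $O(\log\log n)$ pieces, and
$$
\sum(1+\log|I|)\le4\log L+O((\log\log n)^2).
$$
Applying this at each of the $K$ levels bounds the level-1 sum by $4^K\log n+O((\log\log n)^{K+1})$. ∎

## Appendix H: Proof of Lemma 8

For a level-$k$ piece $I$, let $\omega_I$ be the true record of the UEs $j<k$ in $I$. Put $\imath_I=\sum_{t\in I}\imath_k(t)$ and
$$
\eta_I=\big(\big|\imath_I-R_k|I|\big|-g_I\big)^+,\qquad
\xi_I=\Big(\log\sum_{w\ne w_I}\Lambda_I(w)-b_I\Big)^+ .
$$
Let $\Gamma=\sum_I(1+\eta_I+\xi_I)$, where the sum is over the pieces of all levels.

*1. The losses are $O(\Gamma)$.* By (4), $\Lambda_I(w_I)\ge2^{\imath_I-|\omega_I|}$. The length $d_I$ of the description therefore satisfies
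$$
d_I\le2+(b_I-\imath_I)^++\xi_I+|\omega_I|.
$$
Also, $-\eta_I\le b_I-\imath_I\le2g_I+\eta_I+1$. The next message has room for at least $R_k|I^+|=2g_I$ bits, and for the last piece $g_I=0$. Hence
$$
|o_I|\le3+\eta_I+\xi_I+|\omega_I|,\qquad b_I-d_I\ge\imath_I-2-\eta_I-\xi_I-|\omega_I|.\tag{9}
$$

Let $\Omega_k$ be the length of the record of UE $k$ in the subframe. The sum of $|\omega_I|$ over the level-$k$ pieces is $\sum_{j<k}\Omega_j$. The first bound in (9) gives $\Omega_k\le7\Gamma+2\sum_{j<k}\Omega_j$, so $\Omega_k\le7\cdot3^{k-1}\Gamma$.

In each chain, the UE reads at least $\sum_I(b_I-d_I)$ stream bits. By the second bound in (9), it reads at least $\sum_t\imath_k(t)-O(\Gamma)$ in the subframe. It remains to show that $\Gamma=O(\log n)$ with the stated probability. By Lemma 7, the number $N_0$ of pieces is $o(\log n)$.

*2. The terms $\xi_I$.* No terminal reads the entries $c_k(t,w)$ with $t\in I$ and $w\ne w_I$ before $I$ ends, and the codes of the UEs $j<k$ do not involve them. Given the past, these entries are standard Gaussian and independent of everything else in (4).

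Averaging over them turns each ratio in (4) into 1. By Kraft's inequality, $\Lambda_I(w)$ has conditional mean at most 1 for each $w\ne w_I$. So $\mathbb E[2^{\xi_I}\mid\text{the past before }I]\le2$. At each level, $\mathbb E\,2^{\sum\xi_I}\le2^{N_0}$. Thus $\sum\xi_I\le N_0+(\alpha+1)\log n$, except with probability $n^{-\alpha-1}$.

*3. The terms $\eta_I$.* The variables $\imath_k(t)$ are i.i.d. over the subframe and independent of its past. Their absolute value is bounded by $\log(1+P\|\mathbf H\|^2)$ plus a constant times the sum of two Gamma variables. They are therefore subexponential, and Bernstein's inequality gives
$$
\Pr(\eta_I>x)\le2\exp\Big(-c\min\Big\{\frac{(g_I+x)^2}{|I|},\ g_I+x\Big\}\Big).
$$

If $|I|\le2|I^+|$, or if $I$ is the last piece of its chain, this bound is $O(e^{-c'x})$ uniformly in $I$. Within one level, these $\eta_I$ are independent. By Chernoff's bound, their sum is $O(N_0+\log n)$, except with probability $n^{-\alpha-1}$.

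For the other pieces, (3) gives $|I^+|^2/|I|\ge B\log n$ and $|I^+|>2B\log n$. For large enough $B$, each has $\Pr(\eta_I>0)\le n^{-\alpha-1}$. A union bound over $O(N_0)$ events completes the proof. ∎

## Appendix I: Proof of Lemma 9

The frame length $n'$ satisfies $n\le n'\le n+K!+n_c\le2n$ for large $n$. By Lemmas 6 and 7, a frame uses at most $nC^*+O(\log n)$ fronthaul bits in expectation. This gives the bound on $\overline C$.

*1. Errors.* Put $\alpha=\nu+2\lambda+3$, and apply Lemma 8 with exponent $\alpha+1$ to each subframe.

The closing rates lie strictly inside the multiple access region of the closing mode. Let the BBU accept the unique message tuple whose conditional information density exceeds $n_c(\rho(\mathcal S)+\lambda_{\mathcal S}+\sigma|\mathcal S|)/2$ for every $\mathcal S$. By the union and Chernoff bounds, the error probability given the past is $O(2^{-cn_c})$ for some $c>0$.

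For large $c_0$, records of the length given in Lemma 8 fit into the closing messages. With probability at least $1-n^{-\alpha}$ given the past, the frame is then decoded correctly and
$$
S_k\ge\Xi_k+(\lambda_k+\sigma)n_c-c_2\log n.\tag{10}
$$
Here $\Xi_k$ is the sum of $\imath_k(t)$ over all subframes, so $\mathbb E\Xi_k\ge\lambda_kn$. The constant $c_2$ does not depend on $c_0$.

In every case $0\le S_k=O(n)$. Step 4 of Algorithm 1 keeps the UEs and the BBU aligned, so errors do not propagate between frames. Hence $\overline\epsilon_k=O(n^{-\alpha})$.

*2. Delay.* Fix $k$. Let $A^{(i)}$ be the number of arrivals during frame $i$, and let $S^{(i)}$ be the value of $S_k$ in that frame. Let $V_i$ count the bits that arrived before frame $i$ and are undelivered at its end. Then
$$
V_1=0,\qquad V_i=(V_{i-1}+A^{(i-1)}-S^{(i)})^+,
$$
and $A^{(i-1)}$ is independent of $V_{i-1}$. Put $\theta=(\ln n)/n$. The arrivals and the information densities are subexponential. Using (10),
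$$
\mathbb Ee^{\theta A^{(i-1)}}\le e^{\theta\lambda_kn'+O(\theta^2n)},
$$
$$
\mathbb E\big[e^{-\theta S^{(i)}}\mid\text{the past}\big]\le e^{-\theta[\lambda_kn+(\lambda_k+\sigma)n_c-c_2\log n]+O(\theta^2n)}+n^{-\alpha}.
$$
Since $\theta^2n=\theta\ln n$, the product of these two bounds is at most
$$
e^{-\theta(\sigma n_c-c_3\log n)}+n^{2\lambda+1-\alpha},
$$
where $c_3$ does not depend on $c_0$. Choose $c_0>c_3/\sigma$. For large $n$, the product is at most $e^{-\theta}+n^{-2}\le1-1/n$. Therefore
$$
\mathbb Ee^{\theta V_i}\le1+(1-1/n)\,\mathbb Ee^{\theta V_{i-1}}.
$$
By induction, $\mathbb Ee^{\theta V_i}\le n$, and Jensen's inequality gives $\mathbb EV_i\le n$.

During frame $i$, we have $Q_k(t)\le V_{i-1}+A^{(i-1)}+A^{(i)}$. So $\mathbb EQ_k(t)\le n+4\lambda_kn$, which gives $\overline D_k\le(4+1/\lambda_k)n$. ∎
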